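# Uniform boundedness of Stein variational gradient descent, with Wasserstein rates for the Gaussian kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Stein variational gradient descent (SVGD) with the Gaussian kernel, an isolated particle feels only a $1/N$ fraction of its own gradient. It has been unclear whether the $N$ particles can leak towards infinity in a long run, and the known guarantees in kernel Stein discrepancy cannot exclude this. We prove that they cannot. For dissipative potentials, the particles obey a sub-Gaussian tail bound that is uniform in time and in $N$, with or without momentum, for every step-size schedule below an explicit constant. For potentials of slower growth, including all smooth log-concave targets, we prove an exponential tail bound. As a consequence, discrete-time SVGD on $\mathbb R^d$ with a suitable bandwidth has time-averaged Wasserstein error $\tilde O(N^{-1/(d+4)})$, simultaneously for all horizons $T\ge N$. No set of $N$ points has error below order $N^{-1/d}$.

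## 1 Introduction

We study the problem of approximating a probability density
$$\pi(x)\propto e^{-V(x)},\qquad x\in\mathbb R^d,$$
by $N$ particles, given the gradient of a possibly non-convex potential $V$. Stein variational gradient descent (Liu and Wang, 2016) moves the particles by
$$x^i_{t+1}=x^i_t+\eta_t v_t(x^i_t),\qquad v_t(x)=\int k_{h_t}(x-y)\Big(\frac{x-y}{h_t^2}-\nabla V(y)\Big)\mu_t(dy).\tag{1}$$
Here $\mu_t=\frac1N\sum_i\delta_{x_t^i}$, $\eta_t>0$ is the step-size, and $k_h(z)=e^{-|z|^2/(2h^2)}$ is the Gaussian kernel, the default choice in practice.

For $N=1$ this is gradient descent. For large $N$, a particle without close neighbours is hardly pulled back, while the others keep repelling it. We ask for conditions on $V$ under which the tails of $\mu_t$ have a bound that depends on neither $t$ nor $N$.

**Motivation.** Finite-particle guarantees for SVGD are mostly stated in the kernel Stein discrepancy (KSD). For the Gaussian kernel and $d\ge3$, the KSD can tend to zero along measures that escape to infinity, even when $\pi$ is Gaussian (Gorham and Mackey, 2017). These guarantees therefore do not show that (1) approximates $\pi$. Convergence as $t$ and $N$ grow together, and the accuracy of the particles at $t=\infty$, are among the basic questions on SVGD listed by Banerjee et al. (2025). For the standard kernel, an answer in Wasserstein distance requires uniform control of the tails.

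**Related work.** In the population limit $N=\infty$, the relative entropy decreases and controls the moments (Liu, 2017; Lu et al., 2019). The discrete-time analysis of Korba et al. (2020) assumes a bound along the trajectory, which Salim et al. (2022) removed. This route is closed for an empirical measure, whose relative entropy is infinite.

For finite $N$, Shi and Mackey (2023) obtained the KSD rate $(\log\log N)^{-1/2}$, using moment bounds that grow with time. The closest work is Banerjee et al. (2025). They obtained the KSD rate $N^{-1/2}$ from the entropy of the joint law of the particles. Their discrete-time result uses a step-size that shrinks with $N$. Their Wasserstein rates are in continuous time, for a Matérn kernel with an added unbounded bilinear term.

Later papers weaken the assumptions of the finite-particle analysis (arXiv:2612.41400), treat a regularized algorithm (He et al., 2026), and study propagation of chaos uniformly in time (Balasubramanian et al., 2026). Teolis and de Hoop (2026) give all-time guarantees for a target-adapted kernel on compact manifolds. We know of no earlier tail bound for (1) that is uniform in $t$ and $N$, and of no polynomial Wasserstein rate for it on $\mathbb R^d$.

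**Contributions.** We adapt the method by which Wang and Johansson (2022) bound the iterates of SGD. They impose dissipativity only far from the minimizer. They then argue that a Lyapunov function decreases whenever it is above a threshold, and cannot jump far past it.

In SVGD, the restoring force is proportional to the local density of particles, so a large moment need not produce any appreciable decrease. We therefore use one Lyapunov function for each radius, with thresholds that decay in the radius. If one function approaches its threshold while all others respect theirs, then many particles lie near that radius. These particles must have neighbours, and they pull each other inwards. This gives the following results.

- For $R$-dissipative potentials, SVGD and its momentum variant have sub-Gaussian tails, uniformly in $t$ and $N$ (Theorems 3.1 and 3.2).
- Under a generalized dissipativity condition, SVGD has exponential tails. The resulting radius is polynomial in $d$ and logarithmic in the inverse bandwidth (Theorem 4.1).
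- With a step-size independent of $N$, the time-averaged KSD is $O(N^{-1/2})$ for all horizons $T\ge N$ at once (Theorem 5.1).
- With a fixed bandwidth, the time-averaged Wasserstein error vanishes as $N,T\to\infty$ in any manner. With a tuned bandwidth, it is $\tilde O(N^{-1/(d+4)})$ in $W_1$ and, under a Lipschitz Hessian, $\tilde O(N^{-1/(d+6)})$ in $W_2$ (Theorem 5.2).

## 2 Preliminaries

The following assumption is in force everywhere.

**Assumption 1.** The potential $V$ is continuously differentiable, and $0<h_-\le h_t\le h_+$ for all $t$.

In Sections 3 and 4, the step-sizes and bandwidths may depend arbitrarily on the particles. This includes the median heuristic clipped to an interval.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k_h$. Let $v$ be the field (1) generated by a finitely supported probability measure $\mu$. The KSD of $\mu$ is $S(\mu)=\|v\|_{\mathcal H^d}$ (Liu et al., 2016). The reproducing property gives the standard relations
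$$S(\mu)^2=\int\big(\operatorname{div}v-\langle v,\nabla V\rangle\big)d\mu,\qquad |v(x)|\le S(\mu),\qquad \|\nabla v(x)\|_F^2\le \frac d{h^2}S(\mu)^2.\tag{2}$$

**Notations.** We write $|x|$ for the Euclidean norm, $\langle x\rangle=(1+|x|^2)^{1/2}$, and $\mu(f)=\int f\,d\mu$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. For functions, $\|\cdot\|_q$ is the Lebesgue $L^q$ norm. The Wasserstein distance of order $q$ is $W_q$. The constant $C$ may change from line to line.

## 3 Potentials with Quadratically Growing Tails

**Definition 1 ($R$-dissipativity with linear growth).** There are $\theta_1,\theta_3>0$ and $\theta_2,R\ge0$ such that
$$\langle x,\nabla V(x)\rangle\ge\theta_1|x|^2-\theta_2\ \text{ for }|x|\ge R,\qquad |\nabla V(x)|^2\le\theta_3(1+|x|^2)\ \text{ for all }x.$$

This is the condition of Wang and Johansson (2022), centred at the origin. Since $\nabla V$ is continuous, enlarging $\theta_2$ makes the first inequality hold everywhere. From now on $\theta_2$ denotes the enlarged value.

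### 3.1 Applications

**Gaussian priors.** Definition 1 holds if $V$ is a positive definite quadratic plus a function with bounded gradient. Bayesian logistic regression and regression with Student noise are examples.

**Gaussian mixtures.** Here $\nabla V(x)$ is a convex combination of finitely many vectors $\Sigma_j^{-1}(x-m_j)$. Both inequalities hold for each of these vectors and are preserved by convex combinations.

### 3.2 Uniform Boundedness of SVGD

**Theorem 3.1.** Let $V$ satisfy Definition 1. There is $a_0>0$, depending only on $\theta_1,\theta_2,\theta_3,h_\pm$, with the following property. For every $a\in(0,a_0]$, every $N$, every initial configuration and all step-sizes $\eta_t\le\theta_1/(64\theta_3)$,
$$\sup_{t\ge0}\mu_t(|x|\ge\rho)\le Ke^{-a\rho^2}\quad\text{for all }\rho\ge0,\qquad K=6\mu_0\big(e^{a|x|^2}\big)+(Cd)^{d/2}.$$
The constant $C$ depends only on $a,\theta_1,\theta_2,\theta_3,h_\pm$.

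The proof is in Appendix B. Integrating the tail bound, and applying it to a single particle, gives
$$\sup_t\mu_t(|x|^2)\le\frac{1+\log K}{a},\qquad \sup_t\max_i|x^i_t|^2\le\frac{\log(NK)}a.$$
For particles started in a ball of radius $O(\sqrt d)$, the second moment stays $O(d\log(2d))$ forever.

**Remark 1.** No monotonicity or summability of the step-sizes is needed. Constant, step-decay and cosine schedules with restarts are all covered.

### 3.3 Uniform Boundedness of SVGD with Momentum

For $\beta\in[0,1)$, consider the heavy-ball variant
$$s^i_{t+1}=\beta s^i_t+(1-\beta)\eta_tv_t(x^i_t),\qquad x^i_{t+1}=x^i_t+s^i_{t+1},\qquad s^i_0=0.\tag{3}$$

**Theorem 3.2.** In the setting of Theorem 3.1, let $\eta_t\le(1-\beta)\theta_1/(64\theta_3)$. Then the iterates of (3) satisfy
$$\sup_{t\ge0}\mu_t(|x|\ge\rho)\le Ke^{-a\rho^2/2}\quad\text{for all }\rho\ge0,$$
with the same $a$ and $K$.

## 4 Potentials with Tails Growing Slower than Quadratically

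**Definition 2 (Generalized $R$-dissipativity).** There are $\theta>0$ and $b,R\ge0$ such that
$$\langle x,\nabla V(x)\rangle\ge\theta\big(|x|+|\nabla V(x)|^2\big)-b\quad\text{for }|x|\ge R.\tag{4}$$

As before, we enlarge $b$ so that (4) holds everywhere.

### 4.1 Applications of Generalized Dissipativity

**Power-law growth.** Wang and Johansson (2022) use the conditions $\langle x,\nabla V\rangle\ge\theta_1|x|^p-\theta_2$ and $|\nabla V|^2\le\theta_3(1+|x|^{2\tau})$ with $0\le\tau\le p/2$. For $p\ge1$ these imply (4), because $|x|+|\nabla V|^2\le C(1+|x|^p)$. In particular, Definition 1 implies Definition 2.

**Smooth log-concave targets.** Let $V$ be convex with $L$-Lipschitz gradient and minimizer $x^*$, and let $e^{-V}$ be integrable. Then $\langle x-x^*,\nabla V(x)\rangle$ is at least $|\nabla V(x)|^2/L$. It is also at least $V(x)-V(x^*)\ge c|x|-C$ for some $c>0$. Average these two bounds and use $\langle x^*,\nabla V\rangle\ge-|\nabla V|^2/(4L)-L|x^*|^2$ to get (4).

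### 4.2 Uniform Boundedness of SVGD under Generalized Dissipativity

**Theorem 4.1.** Let $V$ satisfy Definition 2. There are $c\in(0,1]$ and $C$, depending only on $\theta,b,h_+$, such that the following holds with $a=c/(3d^{3/2})$. For every $N$, every initial configuration and all step-sizes $\eta_t\le(h_t^{-2}+\theta^{-1})^{-1}$,
$$\sup_{t\ge0}\mu_t(|x|\ge\rho)\le\Big(9\mu_0\big(e^{a|x|}\big)+(Cd^3/h_-)^{d/2}\Big)e^{-a\rho}\quad\text{for all }\rho\ge0.$$

Here the gradient may be bounded, while the repulsion between two particles can be of order $1/h$. The proof in Appendix C uses the fact that the repulsive forces within a pair cancel to first order. As a result, the rate $a$ does not depend on $h_-$, which lets us shrink the bandwidth in the next section.

## 5 Convergence at All Horizons

**Assumption 2.** The potential $V$ is twice continuously differentiable, satisfies Definition 2, and has $\|\nabla^2V\|\le L$. The initial particles are independent, with a common bounded density $p_0$ such that $\int e^{2|x|}p_0(x)\,dx<\infty$.

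Gaussian initialization is allowed. In this section the bandwidth $h\in(0,1]$ and the step-size $\eta$ are deterministic and constant during the run. Constants may depend on $V$, $p_0$ and $d$.

**Theorem 5.1 (Stein discrepancy).** Under Assumption 2, there are $c_0,C>0$ such that, for all $N$, $h\in(0,1]$ and $\eta\le c_0h^2$, with probability at least $1-C/N$,
$$\frac1T\sum_{t<T}S(\mu_t)^2\le\frac C\eta\Big(\frac1T+\frac1N\Big)\quad\text{for all }T\ge1.$$

The proof is a pathwise version of the entropy computation of Banerjee et al. (2025). Theorem 4.1 is what allows one step-size to serve for all $N$ and $T$.

**Theorem 5.2 (Wasserstein distance).** Under Assumption 2, let $\eta=c_1h^2$ for a fixed $c_1\in(0,c_0]$. Each statement below holds for $N\ge n_0$ with probability at least $1-C/N$. The constants $C,n_0$ do not depend on $N$ or $T$.

(a) If $h=N^{-1/(d+4)}\log N$, then for all $T\ge N$,
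$$\frac1T\sum_{t<T}W_1(\mu_t,\pi)\le CN^{-1/(d+4)}\log^2N.$$

(b) If $\nabla^2V$ is Lipschitz and $h=N^{-1/(d+6)}\log N$, then for all $T\ge N$,
$$\frac1T\sum_{t<T}W_2(\mu_t,\pi)^2\le CN^{-2/(d+6)}\log^5N.$$

(c) If $h$ is fixed, then for all $T\ge n_0$, with $n=\min\{N,T\}$,
$$\frac1T\sum_{t<T}W_1(\mu_t,\pi)\le C\frac{(\log\log n)^{3/2}}{\sqrt{\log n}}.$$

Both theorems are proved in Appendix D. The bounds hold for all horizons on one event, so we may let $T\to\infty$. On that event, if the particles converge, their limit satisfies the same bound.

**Remark 2 (Sharpness).** Since $\pi$ is bounded, any $N$ balls of radius $c'N^{-1/d}$ carry at most half of its mass when $c'$ is small. Hence every $N$-point measure has $W_1$ error at least $c'N^{-1/d}/2$.

Part (c) also shows that a tail bound valid for all $t$ and $N$ must dominate the tail of $\pi$. Taking $V=|x|^2/2$ and $V=\langle x\rangle$ shows that the powers of $\rho$ in Theorems 3.1 and 4.1 are optimal. The first example also shows that the second-moment bound $O(d\log(2d))$ is optimal up to the logarithm.

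## 6 Conclusion

A condition on the tails of the potential keeps the particles of SVGD confined for all time, however many there are. This turns a bound in Stein discrepancy into Wasserstein convergence for the unmodified algorithm with the Gaussian kernel.

The tail bounds hold for every iterate. The convergence bounds concern averages over iterations, and we do not claim that the last iterate converges. We have not tracked the dimension dependence of the constants in Section 5, and the gap between the exponents $1/(d+4)$ and $1/d$ remains.

## Appendix A. A Family of Lyapunov Functions

Let $F(s)=\log(1+e^s)$. It satisfies $0<F''\le F'\le\min\{1,e^s\}$, and hence $F'(s+\delta)\le e^{|\delta|}F'(s)$. For $\delta_\pm\ge0$, moving first by $-\delta_-$ and then by $\delta_+$ gives
$$F(s+\delta_+-\delta_-)-F(s)\le F'(s)\big(\delta_+e^{\delta_+}-\delta_-e^{-\delta_-}\big).\tag{5}$$

The first lemma runs the threshold argument at all levels at once, in the manner of a barrier argument for a parabolic equation.

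**Lemma A.1.** Given numbers $u^i_t\ge0$, define for real $r\ge0$
$$\Psi_t(r)=\frac1N\sum_iF(u^i_t-r),\qquad m_t(r)=\frac1N\#\{i:|u^i_t-r|\le18\}.$$
Suppose that $0\le\eta_t\le\bar\eta$ and that, for some $A,B>0$ and all $t,r$,
$$\Psi_{t+1}(r)\le\Psi_t(r)+\eta_t\big[Ae^{-r}-B(1+r)^{-d}m_t(r)^2\big].\tag{6}$$
Then $\frac1N\#\{i:u^i_t\ge r\}\le2Me^{-r/3}$ for all $t,r$, where
$$M=\max\Big\{\frac3N\sum_ie^{u_0^i/3},\ \ 2\bar\eta A,\ \ 51(3d)^{d/2}\sqrt{A/B}\Big\}.$$

*Proof.* We show by induction on $t$ that $\Psi_t(r)\le Me^{-r/3}$ for all $r\ge0$. This suffices because $F(0)>1/2$. The case $t=0$ follows from $F(s)\le3\log(1+e^{s/3})\le3e^{s/3}$.

Assume the claim at time $t$, and fix $r$. If $\Psi_t(r)\le\frac12Me^{-r/3}$, then (6) and $\bar\eta A\le M/2$ give the claim at time $t+1$.

Otherwise, split the sum $\Psi_t(r)$ according to the value of $s=u^i_t-r$.

- If $s>18$, then $F(s)\le F(s-9)+9\le2F(s-9)$. These terms contribute at most $2\Psi_t(r+9)\le2e^{-3}Me^{-r/3}$.
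- If $s<-18$, then $r>18$ and $F(s)\le e^s\le2e^{-18}F(s+18)$. These terms contribute at most $2e^{-18}\Psi_t(r-18)\le2e^{-12}Me^{-r/3}$.
- The remaining terms contribute at most $19m_t(r)$.

Since $2e^{-3}+2e^{-12}<1/8$, we get $m_t(r)\ge Me^{-r/3}/51$. Using $(1+r)^de^{-r/3}\le(3d)^d$,
$$B(1+r)^{-d}m_t(r)^2\ge A(3d)^d(1+r)^{-d}e^{-2r/3}\ge Ae^{-r}.$$
Thus $\Psi_{t+1}(r)\le\Psi_t(r)$, which completes the induction. ∎

**Lemma A.2.** If $|x^i|\le\rho$ for all $i$ in an index set $P$, then
$$\frac1{N^2}\sum_{i,j\in P}k_h(x^i-x^j)\ge e^{-2}\Big(1+\frac{2\rho}h\Big)^{-d}\Big(\frac{|P|}N\Big)^2.$$

*Proof.* The ball of radius $\rho$ can be covered by at most $(1+2\rho/h)^d$ balls of radius $h$. It can therefore be partitioned into at most that many cells of diameter at most $2h$. Keep only the pairs in a common cell, for which $k_h\ge e^{-2}$, and apply Cauchy–Schwarz to the cell counts. ∎

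## Appendix B. Proofs for Quadratically Growing Tails

*Proof of Theorems 3.1 and 3.2.* We treat (3), which reduces to (1) when $\beta=0$. Constants depend only on $\theta_1,\theta_2,\theta_3,h_\pm$, and in Step 3 also on $a$. Fix a time and a particle $x$, drop the indices, and mark the next value of a quantity by $+$. Write
$$z=x-y,\qquad G=\frac z{h^2}-\nabla V(y),\qquad w(x)=\int k_h(z)\,\mu(dy).$$

**Step 1: the force.** We have $|y|^2\ge|x|^2/2-|z|^2$ and $|\nabla V(y)|\le\sqrt{\theta_3}(1+|x|+|z|)$. By Young's inequality,
$$\langle x,G\rangle=\frac{\langle x,z\rangle}{h^2}-\langle y,\nabla V(y)\rangle-\langle z,\nabla V(y)\rangle\le-\frac{\theta_1}4|x|^2+C(1+|z|^2).$$
Also $|G|^2\le4\theta_3|x|^2+C(1+|z|^2)$. Since $k_h\le1$, Jensen's inequality gives $|v(x)|^2\le\int k_h|G|^2d\mu$. Therefore
$$2\langle x,v\rangle+\frac{\theta_1}{16\theta_3}|v|^2+w(x)\le\int k_h(z)\Big[-\frac{\theta_1}4|x|^2+C_1(1+|z|^2)\Big]\mu(dy).$$
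The integrand is at most $Ce^{-|z|^2/(4h_+^2)}$. It is positive only if $|z|^2\ge\theta_1|x|^2/(4C_1)-1$. So, for some $\kappa>0$,
$$2\langle x,v\rangle+\frac{\theta_1}{16\theta_3}|v|^2\le C_2e^{-2\kappa|x|^2}-w(x).\tag{7}$$

**Step 2: the energy of one particle.** Let $q=\beta s/(1-\beta)$, so that $x+q$ is the auxiliary point used by Wang and Johansson (2022). Put $\mathcal E=|x+q|^2+|q|^2$. Then
$$|x|^2/2\le\mathcal E\le2|x|^2+3|q|^2.$$
From (3), $(x+q)^+=x+q+\eta v$ and $q^+=\beta q+\beta\eta v$. Convexity and Young's inequality give
$$|q^+|^2\le\beta|q|^2+\frac{\eta^2|v|^2}{1-\beta},\qquad 2\eta\langle q,v\rangle\le\frac{1-\beta}2|q|^2+\frac{2\eta^2|v|^2}{1-\beta}.$$
With (7) and the step-size bound, we obtain
$$\begin{aligned}\mathcal E^+-\mathcal E&\le2\eta\langle x,v\rangle+\frac{4\eta^2|v|^2}{1-\beta}-\frac{1-\beta}2|q|^2\\&\le\eta\Big[C_2e^{-2\kappa|x|^2}-\frac{32\theta_3}{\theta_1}|q|^2-w(x)\Big].\end{aligned}$$
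The first two terms in the bracket have a positive sum only if $|q|^2\le C$. In that case $2|x|^2\ge\mathcal E-C$. Hence
$$\mathcal E^+\le\mathcal E+\eta\big[C_3e^{-\kappa\mathcal E}-w(x)\big].\tag{8}$$

**Step 3: all levels.** Set $a_0=\kappa/3$ and $u=3a\mathcal E$. By (8), $u^+\le u+\delta_+-\delta_-$, where $\delta_+=3a\eta C_3e^{-u}$ and $\delta_-=3a\eta w(x)$. Both are bounded by constants. By (5) and $F'(u-r)\le e^{u-r}$, there are constants $A,\kappa'>0$ with
$$F(u^+-r)-F(u-r)\le\eta\big[Ae^{-r}-\kappa'w(x)F'(u-r)\big].$$

A particle with $|u-r|\le18$ has $F'(u-r)\ge F'(-18)$ and $|x|\le C(1+r)$. Average over all particles and apply Lemma A.2 to these ones. This gives (6) with $B=C^{-d}$.

Now apply Lemma A.1 with $\bar\eta=\theta_1/(64\theta_3)$. Since $u_0=3a|x_0|^2$, we have $2M\le K$. Finally, $|x|\ge\rho$ implies $u\ge3a\rho^2/2$ in general, and $u\ge3a\rho^2$ when $\beta=0$. ∎

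## Appendix C. Proof for Slower Growth

*Proof of Theorem 4.1.* Let $\alpha=cd^{-3/2}=3a$ and $u_t^i=\alpha\langle x_t^i\rangle$. The constants $C_1,\dots,C_5$ depend only on $\theta,b,h_+$, and $c\in(0,1]$ is chosen in terms of them. Fix $t$ and $r$, and define
$$\psi(x)=F(\alpha\langle x\rangle-r),\qquad g(x)=F'(\alpha\langle x\rangle-r).$$
The function $\psi$ is convex, and
$$g(x')\le e^{\alpha|x'-x|}g(x),\qquad\|\nabla^2\psi(x)\|\le\alpha g(x)\big(\alpha+\langle x\rangle^{-1}\big).\tag{9}$$
Double integrals are taken against $\mu_t(dx)\mu_t(dy)$. Put $z=x-y$, $\omega=|z|^2/(dh^2)$ and $k=k_h(z)=e^{-d\omega/2}$. Note that $|z|\le h_+\sqrt{d\omega}$ and $\alpha|z|\le h_+\sqrt\omega$.

**Step 1: the update as an average.** The point $x+\eta v(x)$ is a convex combination of three kinds of points:

- the points $x+z$, with weights $\eta kh^{-2}\mu_t(dy)$;
- the points $x-\theta\nabla V(y)$, with weights $\eta k\theta^{-1}\mu_t(dy)$;
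- the point $x$, with the remaining weight, which is nonnegative by the step-size condition.

By Jensen's inequality, $\Psi_{t+1}(r)-\Psi_t(r)\le\eta(I_1+I_2)$, where
$$I_1=\frac1{h^2}\iint k\,[\psi(x+z)-\psi(x)],\qquad I_2=\frac1\theta\iint k\,[\psi(x-\theta\nabla V(y))-\psi(x)].$$

**Step 2: repulsion.** Exchanging $x$ and $y$ and averaging gives
$$I_1=\frac1{2h^2}\iint k\int_0^1\langle\nabla\psi(x+sz)-\nabla\psi(y-sz),z\rangle\,ds.$$
The two arguments differ by $(1+2s)z$, and the segment between them lies within distance $2|z|$ of $x$. Each point $\xi$ of this segment satisfies $\langle\xi\rangle^{-1}\le(1+2|z|)\langle x\rangle^{-1}$. By (9),
$$\begin{aligned}I_1&\le\alpha\iint k\,g(x)\big(\alpha+\langle x\rangle^{-1}\big)\frac{|z|^2}{h^2}(1+2|z|)e^{2\alpha|z|}\\&\le C_1d^{3/2}\alpha\iint k\,g(x)\big(\alpha+\langle x\rangle^{-1}\big)e^{\omega/8}.\end{aligned}$$

**Step 3: attraction.** Let $x'=x-\theta\nabla V(y)$. Write $x=y+z$, and use (4) together with $-2\theta\langle z,\nabla V(y)\rangle\le|z|^2+\theta^2|\nabla V(y)|^2$. The squared gradients cancel, leaving
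$$|x'|^2-|x|^2\le-2\theta^2|y|+2\theta b+|z|^2.$$
Since $|y|\ge\langle x\rangle-1-|z|$, concavity of the square root gives
$$\langle x'\rangle-\langle x\rangle\le\frac{|x'|^2-|x|^2}{2\langle x\rangle}\le-\theta^2+\frac{C_2d(1+\omega)}{\langle x\rangle}.$$
Require $c\theta^2\le1/2$ and $cC_2\le1/16$. Apply (5) with
$$\delta_-=\alpha\theta^2\le\frac12,\qquad\delta_+=\frac{\alpha C_2d(1+\omega)}{\langle x\rangle}\le\frac{1+\omega}{16}.$$
This gives
$$I_2\le\alpha\iint k\,g(x)\Big[-\frac\theta2+\frac{C_3d\,e^{\omega/8}}{\langle x\rangle}\Big].$$

**Step 4: absorbing the errors.** Let $Q=\iint k\,g(x)$ and $Q'=\iint k\,e^{\omega/8}g(x)$. Considering the cases $\langle x\rangle\ge1/\alpha$ and $\langle x\rangle<1/\alpha$ shows that $g(x)/\langle x\rangle\le\alpha g(x)+e^{1-r}$. As $ke^{\omega/8}\le1$, Steps 2 and 3 yield
$$I_1+I_2\le\alpha\Big[-\frac\theta2Q+C_4d^{3/2}\big(2\alpha Q'+e^{1-r}\big)\Big].\tag{10}$$

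To compare $Q'$ with $Q$, note that (9) gives
$$g(x)\le e^{\alpha|z|/2}\sqrt{g(x)g(y)}\le C_5e^{\omega/8}\sqrt{g(x)g(y)}.$$
Moreover $ke^{\omega/4}=k_{h'}(z)$, where $h'=h(1-\frac1{2d})^{-1/2}$. Bernoulli's inequality gives $(h'/h)^d\le\sqrt2$.

The Fourier transform of $k_h$ is $\hat k_h(\xi)=(2\pi h^2)^{d/2}e^{-h^2|\xi|^2/2}$. Hence $\hat k_{h'}\le\sqrt2\,\hat k_h$, so $\sqrt2k_h-k_{h'}$ is positive semidefinite. Testing it against the measure $\sqrt g\,\mu_t$ gives
$$Q'\le C_5\iint k_{h'}\sqrt{g(x)g(y)}\le\sqrt2C_5\iint k_h\sqrt{g(x)g(y)}\le\sqrt2C_5Q.$$
The last step uses $\sqrt{g(x)g(y)}\le(g(x)+g(y))/2$ and symmetry.

Fix $c$ so that also $2\sqrt2C_4C_5c\le\theta/4$. Then (10) becomes
$$I_1+I_2\le eC_4c\,e^{-r}-\frac{\alpha\theta}4Q.$$

**Step 5: all levels.** A particle with $|u-r|\le18$ has $g\ge F'(-18)$ and $|x|\le(r+18)/\alpha$. Lemma A.2 now gives (6) with
$$A=eC_4c,\qquad B=\frac{\alpha\theta}{4e^2}F'(-18)\Big(\frac{h_-}{Cd^{3/2}}\Big)^d.$$
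Apply Lemma A.1 with $\bar\eta=\theta$. Since $\langle x\rangle\le1+|x|$ and $6e^{1/3}<9$,
$$2M\le9\mu_0\big(e^{a|x|}\big)+(Cd^3/h_-)^{d/2}.$$
Finally, $|x|\ge\rho$ implies $u\ge3a\rho$. ∎

## Appendix D. Proofs of Convergence

Constants in this appendix may depend on $V$, $p_0$ and $d$.

### D.1 Stein Discrepancy

*Proof of Theorem 5.1.* Write $X=(x^1,\dots,x^N)$. Let $\mathcal G$ be the set of initial configurations with $\mu_0(e^{|x|})\le1+\int e^{|x|}p_0$. By Chebyshev's inequality, $\mathbb P(X_0\notin\mathcal G)\le C/N$.

Take $c_0\le(1+\theta^{-1})^{-1}$. Theorem 4.1, with $h_-=h$ and $h_+=1$, shows that every trajectory from $\mathcal G$ satisfies
$$\mu_t(|x|\ge\rho)\le Ch^{-d/2}e^{-a\rho}\quad\text{for all }t,\rho.\tag{11}$$
Its second moments are thus at most $C(1+\log(1/h))^2\le C_0h^{-2}$. So it stays in the ball
$$\mathcal B=\Big\{X:\frac1N\sum_i|x^i|^2\le C_0h^{-2}\Big\}.$$

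**Step 1: the update is injective on $\mathcal B$.** Let $\Phi$ be the update map on $\mathbb R^{dN}$. With $z=x-y$, put $\Gamma(x,y)=k_h(z)(z/h^2-\nabla V(y))$. Then $\nabla\Phi=I+\eta(D+E)$, where
$$D=\operatorname{diag}\big(\nabla v(x^i)\big),\qquad E_{ij}=\frac1N\nabla_y\Gamma(x^i,x^j).$$
Here $\nabla v$ is computed with $\mu$ held fixed. Differentiation gives
$$\|\nabla_x\Gamma\|_F+\|\nabla_y\Gamma\|_F\le C\big(h^{-2}+|y|/h\big),\qquad\nabla_y\Gamma(x,x)=-h^{-2}I-\nabla^2V(x).$$
On $\mathcal B$, it follows that
$$\|D\|+\|E\|_F+|\operatorname{tr}E|\le Ch^{-2}.\tag{12}$$
For small $c_0$, we get $\|\nabla\Phi-I\|\le1/2$ on the convex set $\mathcal B$. Hence $\Phi$ is injective there, with positive Jacobian determinant. The same holds for every iterate $\Phi^T$ on $\mathcal G$.

**Step 2: a likelihood ratio decreases.** For $X\in\mathcal G$ with $p_0^{\otimes N}(X)>0$, define
$$\Lambda_t=\log\frac{p_0^{\otimes N}(X)}{\pi^{\otimes N}(\Phi^tX)\,\det\nabla\Phi^t(X)}.$$
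Since $p_0$ is bounded and $V$ grows at most quadratically, $\Lambda_0\le CN$. Also
$$\Lambda_{t+1}-\Lambda_t=\sum_i\big[V(x^i_{t+1})-V(x^i_t)\big]-\log\det\big(I+\eta(D+E)\big).$$

For $\|H\|\le1/2$ we have $\log\det(I+H)\ge\operatorname{tr}H-\|H\|_F^2$. This follows from the power series of the logarithm and $|\operatorname{tr}H^j|\le\|H\|_F^2\|H\|^{j-2}$ for $j\ge2$. Combining it with $\|\nabla^2V\|\le L$, (2) and (12) gives
$$\begin{aligned}\Lambda_{t+1}-\Lambda_t&\le-\eta NS(\mu_t)^2\Big(1-\frac{L\eta}2-\frac{2d\eta}{h^2}\Big)+C\Big(\frac\eta{h^2}+\frac{\eta^2}{h^4}\Big)\\&\le-\frac{\eta N}2S(\mu_t)^2+C,\end{aligned}\tag{13}$$
after decreasing $c_0$ if necessary.

**Step 3: the ratio is unlikely to be small.** By injectivity and a change of variables,
$$\mathbb E\big[\mathbf 1_{\mathcal G}e^{-\Lambda_T}\big]\le\pi^{\otimes N}(\Phi^T\mathcal G)\le1.$$
Apply Markov's inequality and a union bound over $T$. Outside a subset of $\mathcal G$ of probability at most $2e^{-N}$, we have $\Lambda_T\ge-N-2\log T$ for all $T\ge1$. Summing (13) then gives $\eta N\sum_{t<T}S(\mu_t)^2\le C(N+T)$. ∎

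### D.2 Wasserstein Distance

The next lemma is a Cheeger inequality. We include a proof, which follows the Lyapunov method of Bakry et al. (2008).

**Lemma D.1.** Under Definition 2, every continuously differentiable probability density $f$ satisfies $\|f-\pi\|_1\le C\|\nabla f+f\nabla V\|_1$.

*Proof.* Let $e(x)=x/\langle x\rangle$. For a large enough ball $U$,
$$\langle e,\nabla V\rangle-\operatorname{div}e\ge\frac{\theta|x|-b-d}{\langle x\rangle}\ge\frac\theta2-C\mathbf 1_U.$$
Let $\varphi=f/\pi-\gamma$, where $\gamma$ is the Lebesgue average of $f/\pi$ over $U$. Then $\varphi\in L^1(\pi)$.

Take compactly supported cutoffs $0\le\chi_n\uparrow1$ with $|\nabla\chi_n|\le1/n$. Multiply the display by $\chi_n|\varphi|\pi$, integrate by parts, and let $n\to\infty$. Since $|e|\le1$,
$$\frac\theta2\int|\varphi|\,d\pi\le\int|\nabla\varphi|\,d\pi+C\int_U|\varphi|\,d\pi\le C\int|\nabla\varphi|\,d\pi.$$
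The last step is the $L^1$ Poincaré inequality on $U$, where $\pi$ is bounded above and away from zero. To finish, note that $\|f-\pi\|_1\le2\int|\varphi|\,d\pi$ and $\pi\nabla\varphi=\nabla f+f\nabla V$. ∎

Let $\phi_\varepsilon$ be the density of $\mathcal N(0,\varepsilon^2I)$. For a finitely supported probability measure $\mu$, define
$$J_\varepsilon(x)=\int\big[\nabla\phi_\varepsilon(x-y)+\phi_\varepsilon(x-y)\nabla V(y)\big]\mu(dy),\qquad j(\xi)=\int\big(\mathrm i\xi+\nabla V(y)\big)e^{-\mathrm i\langle\xi,y\rangle}\mu(dy).$$
Then $\hat J_\varepsilon=je^{-\varepsilon^2|\xi|^2/2}$ and $\hat v=-\hat k_hj$. Plancherel's theorem and the formula $\|v\|_{\mathcal H^d}^2=(2\pi)^{-d}\int|\hat v|^2/\hat k_h$ give
$$\|J_\varepsilon\|_2^2=(2\pi)^{-d}\int|j|^2e^{-\varepsilon^2|\xi|^2}d\xi,\qquad S(\mu)^2=(2\pi h^2)^{d/2}\,\|J_{h/\sqrt2}\|_2^2.\tag{14}$$

**Lemma D.2.** Let $V$ be as in Assumption 2. Suppose that $\mu(|x|\ge\rho)\le Me^{-a\rho}$ for all $\rho\ge0$, with $M\ge1$ and $a$ as in (11). For $\varepsilon\in(0,1]$, put $\lambda=\log(eM/\varepsilon)$. Then
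$$W_1(\mu,\pi)\le C\lambda\big(\varepsilon+\lambda^{d/2}\|J_\varepsilon\|_2\big).$$
If $\nabla^2V$ is Lipschitz, then also
$$W_2(\mu,\pi)^2\le C\lambda^2\big(\lambda\varepsilon^2+\lambda^{d/2}\|J_\varepsilon\|_2\big).$$

*Proof.* Let $Y\sim\mu$ and $Z\sim\mathcal N(0,I)$ be independent, and let $f$ be the density of $Y_\varepsilon=Y+\varepsilon Z$. The tail bound gives $\mathbb E|Y|^4\le C\lambda^4$. Integrating (4) along rays gives $V(x)\ge\theta|x|/2-C$, so $\pi$ also has exponential tails. We can therefore choose $\rho=C\lambda$ with
$$\mathbb P(|Y_\varepsilon|>\rho)+\pi(|x|>\rho)\le e^{-8\lambda}.$$
By Cauchy–Schwarz and $e^{-4\lambda}\le\varepsilon^3e^{-\lambda}$,
$$\int_{|x|>\rho}(1+|x|^2)(f+\pi)\,dx\le C\varepsilon^2,\tag{15}$$
and likewise
$$\int_{|x|>\rho}|J_\varepsilon|\,dx\le\mathbb E\Big[\big(|Z|/\varepsilon+|\nabla V(Y)|\big)\mathbf 1_{|Y_\varepsilon|>\rho}\Big]\le C\varepsilon^2.$$
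Using Cauchy–Schwarz inside the ball as well, we get $\|J_\varepsilon\|_1\le C\lambda^{d/2}\|J_\varepsilon\|_2+C\varepsilon^2$.

Next, $\nabla f+f\nabla V=J_\varepsilon+\mathcal R$, where
$$\mathcal R(x)=\int\phi_\varepsilon(x-y)\big(\nabla V(x)-\nabla V(y)\big)\mu(dy),\qquad\|\mathcal R\|_1\le L\sqrt d\,\varepsilon.$$
If $\nabla^2V$ is Lipschitz, a Taylor expansion at $x$ shows that $\mathcal R$ differs from $-\varepsilon^2\nabla^2V\,\nabla f$ by at most $C\varepsilon^2$ in $L^1$. Since $\|\nabla f\|_1\le\|J_\varepsilon\|_1+\mathbb E|\nabla V(Y)|$, we then have
$$\|\mathcal R\|_1\le C\big(\|J_\varepsilon\|_1+\lambda\varepsilon^2\big).$$
In both cases, Lemma D.1 gives $\|f-\pi\|_1\le C(\|J_\varepsilon\|_1+\|\mathcal R\|_1)$.

For $q\in\{1,2\}$, we use the inequality $W_q(f,\pi)^q\le2^{q-1}\int|x|^q|f-\pi|\,dx$ (Villani, 2009, Theorem 6.15). By (15), the right side is at most $C(\lambda^q\|f-\pi\|_1+\varepsilon^2)$. Both claims now follow from $W_q(\mu,f)\le\sqrt d\,\varepsilon$ and the triangle inequality. ∎

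*Proof of Theorem 5.2.* We work on the event constructed in the proof of Theorem 5.1, on which (11) also holds. Write $J_{\varepsilon,t}$ for the field $J_\varepsilon$ of $\mu_t$.

**Parts (a) and (b).** For large $N$ we have $h\le1$. Take $\varepsilon=h/\sqrt2$. By (11), Lemma D.2 applies at every time with $\lambda\le C\log N$. For $T\ge N$, Theorem 5.1, (14) and Jensen's inequality give
$$\frac1T\sum_{t<T}\lambda^{d/2}\|J_{\varepsilon,t}\|_2\le\frac{C(\log N)^{d/2}}{\sqrt{Nh^{d+2}}}.$$
The right side is at most $Ch$ in (a), and at most $Ch^2$ in (b). Averaging Lemma D.2 over $t$ yields the bounds $Ch\log N$ and $Ch^2\log^3N$, as claimed.

**Part (c).** Constants may now depend on $h$. By (11), $M\le C$ and $|j(\xi)|\le|\xi|+C$ at all times. Set
$$\Omega^2=\frac{\log n}{h^2},\qquad\varepsilon^2=\frac{2h^2(d+4)\log\log n}{\log n}.$$
For large $n$ we have $\varepsilon\le1$ and $\lambda\le C\log\log n$.

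Split the first integral in (14) at $|\xi|=\Omega$. On the inner region, $1\le\sqrt n\,e^{-h^2|\xi|^2/2}$. On the outer region, $e^{-\varepsilon^2|\xi|^2}\le e^{-\varepsilon^2\Omega^2/2}e^{-\varepsilon^2|\xi|^2/2}$. Hence
$$\|J_{\varepsilon,t}\|_2^2\le C\sqrt n\,S(\mu_t)^2+C\varepsilon^{-d-2}e^{-\varepsilon^2\Omega^2/2}\le C\sqrt n\,S(\mu_t)^2+C(\log n)^{-3}.$$
By Theorem 5.1, the time average of $\|J_{\varepsilon,t}\|_2$ is at most $C(\log n)^{-3/2}$. Lemma D.2 then bounds the time average of $W_1(\mu_t,\pi)$ by $C\lambda\varepsilon$, which is the stated rate. ∎
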